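\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\1}{\mathbbm{1}}
\newcommand{\md}{\mathop{}\mathopen\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ot}{\operatorname{OT}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ri}{\operatorname{ri}}
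\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\bl}{d_{\mathrm{BL}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The transport-relaxed Schr\"odinger bridge need not converge:\\ cluster sets for diagonal Gaussian references on Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transport-relaxed Schr\"odinger bridge of Jiang, Xu, and Zhang replaces the marginal constraints by Wasserstein penalties. For discrete marginals and a regular reference density on Euclidean space, it converges to a discrete Schr\"odinger bridge as the penalty blows up. We study how far this selection principle extends to a Hilbert space. The reference is a diagonal Gaussian measure with proportional marginal covariances and correlations bounded away from $\pm1$, and the law of the finitely many data points is absolutely continuous with respect to independent sampling from its marginals. We show that the bridge converges almost surely if and only if the reference has finite mutual information. Otherwise, its set of cluster points is almost surely equal to the $1$-skeleton or to the $2$-skeleton of the transportation polytope, and a capacity test decides which. For correlated Brownian paths it is the $1$-skeleton, so between two uniformly weighted samples of size $n$ all $n!$ matchings are cluster points. If these paths are truncated to $d$ modes, a penalty parameter $\varepsilon_d\to0$ recovers the finite-dimensional limit in probability if and only if $d^2\varepsilon_d\to0$.
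\end{abstract}

\section{Introduction}
Given a reference law $\gamma$ for a pair of states $(X,Y)$, the Schr\"odinger bridge between $\mu$ and $\nu$ is the coupling with the smallest relative entropy $H(\cdot|\gamma)$; see \citet{leonard}. When
\[
\mu=\sum_{i=1}^n a_i\delta_{x_i}\quad\text{and}\quad\nu=\sum_{j=1}^m b_j\delta_{y_j}
\]
come from data and $\gamma$ has no atoms, every coupling has infinite entropy. For this reason \citet{jxz} proposed to minimize, over all probability measures $\pi$,
\begin{equation}\label{eqn-tsb}
I^\varepsilon(\pi):=\varepsilon^{-1}\ot(\mu,\pi_x)+\varepsilon^{-1}\ot(\nu,\pi_y)+H(\pi|\gamma),
\end{equation}
where $\pi_x,\pi_y$ are the marginals of $\pi$ and $\ot$ is the transport cost for $\frac12\|\cdot-\cdot\|^2$. Their Theorem~4.2 is a selection principle. If $\gamma$ has a positive bounded density $\rho$ on $\R^d\times\R^d$ which is continuous at the data, then as $\varepsilon\to0$ the minimizer $\pi^{*,\varepsilon}$ converges to the discrete Schr\"odinger bridge with reference weights $\rho(x_i,y_j)$.

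Problem \eqref{eqn-tsb} does not mention a density, and it has a unique solution on any separable Hilbert space. This is the natural setting when each data point is a curve or a field. It is also where a selection principle would be most useful. For instance, the law of two correlated Brownian paths is singular with respect to the product of its marginals, so there is no kernel $\rho(x_i,y_j)$ to put into a discrete problem. One may hope that the limit $\varepsilon\to0$ supplies the missing definition of a bridge between two samples of paths.

We show that it does not. For almost every data set the relaxed bridge keeps moving as $\varepsilon\to0$. Nevertheless, its set of cluster points is deterministic and can be found exactly.

\subsection{Main results}
Let $\cH$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. We take $\gamma$ to be the centered Gaussian law on $\cH\times\cH$ under which the pairs $(\langle X,e_k\rangle,\langle Y,e_k\rangle)$ are independent, with variances $q_k$ and $\lambda q_k$ and correlation $r_k$. We assume $0<q_k\le1$, $\sum_kq_k<\infty$, $\lambda>0$, and $\sup_k|r_k|<1$. The sizes $n,m\ge2$ and the positive weights $a_i,b_j$ are fixed. The data points are random, with a joint law that is absolutely continuous with respect to $\gamma_x^{\otimes n}\otimes\gamma_y^{\otimes m}$. This covers independent samples from any two populations that admit a classical Schr\"odinger bridge.

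The couplings of $\mu$ and $\nu$ form a transportation polytope $\Pi\subset\R^{n\times m}$. We write $\Pi^{(p)}$ for its \emph{$p$-skeleton}, the union of its faces of dimension at most $p$. Let $\mathcal C$ be the set of weak limits of $\pi^{*,\varepsilon}$ along sequences $\varepsilon\to0$. Our main result, Theorem~\ref{thm-main}, states that almost surely
\begin{equation}\label{eqn-tri}
\mathcal C=\begin{cases}
\text{one coupling with full support}&\text{if }\sum_kr_k^2<\infty,\\
\Pi^{(2)}&\text{if }\sum_kr_k^2=\infty\text{ and }\capa(\gamma)>0,\\
\Pi^{(1)}&\text{if }\sum_kr_k^2=\infty\text{ and }\capa(\gamma)=0.
\end{cases}
\end{equation}
The capacity $\capa(\gamma)$ is defined in \eqref{eqn-cap} and depends only on the reference. No monotonicity or regularity of $(q_k)$ or $(r_k)$ is required. The first case is exactly that of finite mutual information $-\frac12\sum_k\ln(1-r_k^2)$, and there the selection principle survives. In the other two cases every cluster point charges at most $n+m+1$ of the $nm$ pairs.

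The capacity can be evaluated under a monotonicity condition. Let $D_\ell$ be the sum of $r_k^2$ over the modes with $e^{-\ell-1}<q_k\le e^{-\ell}$. If $\sum_kr_k^2=\infty$ and $1+D_\ell$ is comparable to a nondecreasing sequence, then Proposition~\ref{prop-test} gives
\[
\capa(\gamma)>0\quad\Longleftrightarrow\quad\sum_{\ell\ge1}\frac1{\ell\sqrt{1+D_\ell}}=\infty.
\]
For Wiener marginals and $r_k=rk^{-\vartheta}$ with $0<|r|<1$, the three cases in \eqref{eqn-tri} are $\vartheta>\frac12$, $\vartheta=\frac12$, and $0\le\vartheta<\frac12$. Two Brownian paths with constant correlation correspond to $\vartheta=0$.

The edges and the $2$-faces are visited only at exceptional, data-dependent values of $\varepsilon$. When $\sum_kr_k^2=\infty$, Proposition~\ref{prop-law} shows that at a small deterministic $\varepsilon$ the bridge is close to a random vertex which is asymptotically independent of the data. For $n=m$ and uniform weights, this vertex is a uniformly distributed matching.

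Finally, we obtain a lower bound within the assumptions of \citet{jxz}. Let $q_k\asymp k^{-s}$ with $s>1$ and $r_k=r\ne0$, and keep only the first $d$ modes of the reference and of the data. For each $d$ the relaxed bridge has a limit. By Theorem~\ref{thm-finite}, a sequence $\varepsilon_d\to0$ approximates this limit in probability if and only if $d^s\varepsilon_d\to0$. Thus their convergence is not uniform in the dimension, even for Gaussian references with bounded total variance and data whose mutual distances stay bounded below.

\subsection{Related literature}
The closest work is \citet{jxz}, from which we take the problem and its well-posedness. Their limit theorem is proved through the dual potentials and Laplace asymptotics for the density. We replace this step by an entropy identity, which needs no density. In infinite dimensions, Schr\"odinger processes were studied by \citet{fg}, and entropic transport between Gaussian measures by \citet{minh}. The preprint \citet{hilbert} gives convergence results for finite-dimensional approximations of the Gaussian problem which allow the reference to be singular with respect to the product of the marginals. Our obstruction concerns empirical marginals.

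For entropic optimal transport with a fixed cost, the zero-temperature limit exists on finite spaces \citep{csm}, and selection results for the distance cost are proved in \citet{dml} and \citet{nz}. Recently \citet{gwozdz} constructed a Lipschitz cost on a Cantor group for which this limit does not exist; the cluster set is a nondegenerate interval, two points of which are computed. That example concerns a different limit and is built from alternating scales. Here non-convergence occurs for a standard reference and almost every data set, and the whole cluster set is identified.

The mechanism is related to chaotic size dependence in disordered systems \citep{ns}. In particular, the idea that recurrence or transience of a random free energy decides which mixtures appear as cluster points is used by \citet{kulske}, \citet{emn}, and \citet{koskinen}. Our capacity is modeled on the Martin capacity of \citet{bpp}, and we follow their scheme of a second moment bound and a first-entry decomposition. The process that arises here is a smoothed random walk and is not Markov. The smoothing can destroy planar recurrence, which produces the third case in \eqref{eqn-tri}. Most of our work goes into showing that a capacity criterion still holds without the Markov property.

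\subsection{Outline}
Section~\ref{sec-pre} collects facts on the transportation polytope and on sums of random matrices. In Section~\ref{sec-red}, we reduce \eqref{eqn-tsb} to a discrete bridge with a random kernel, which is analyzed in Section~\ref{sec-est}. Section~\ref{sec-main} proves the trichotomy. Section~\ref{sec-law} contains the limit law and the finite-dimensional lower bound. Section~\ref{sec-exam} gives the series test and examples.

\section{Preliminaries}\label{sec-pre}
\subsection{Notations}
We equip $\R^{n\times m}$ with the Frobenius inner product and norm $|\cdot|$. For a subspace $T$, the orthogonal projection of $G$ on $T$ is $G_T$. The norms of $\cH\times\cH$ and $\ell^2$ are written $\|\cdot\|$. We put $z_{ij}=(x_i,y_j)$ and identify a matrix $P$ with the measure $\sum_{i,j}P_{ij}\delta_{z_{ij}}$. For a positive matrix $K$, we write $H(P|K)=\sum_{i,j}P_{ij}\ln(P_{ij}/K_{ij})$, and logarithms of matrices are taken entrywise. The distance $\bl$ is the supremum of the difference of integrals over $1$-Lipschitz functions bounded by $1$. It metrizes weak convergence.

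The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\gamma$, on $\Pi$, and on objects declared fixed, but not on times or running indices. We write $A\asymp B$ if $cB\le A\le CB$.

\subsection{Discrete Schr\"odinger bridge and the transportation polytope}
The polytope $\Pi$ consists of the nonnegative matrices with row sums $a_i$ and column sums $b_j$. It has dimension $(n-1)(m-1)\ge1$. With $\Ent(P)=-\sum_{i,j}P_{ij}\ln P_{ij}$, define
\[
S(G):=\argmax_{P\in\Pi}\{\langle G,P\rangle+\Ent(P)\},\qquad G\in\R^{n\times m}.
\]
Thus $S(\ln K)$ minimizes $H(\cdot|K)$ over $\Pi$. The map $S$ is continuous, it is unchanged by adding a matrix $(\alpha_i+\beta_j)_{i,j}$ to $G$, and $\ln S(G)-G$ is a matrix of this form \citep[Section~2.2]{jxz}. The last property gives
\begin{equation}\label{eqn-pyth}
H(P|K)=H(S(\ln K)|K)+H(P|S(\ln K))\quad\text{for }P\in\Pi.
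\end{equation}

Let $F$ be a face of $\Pi$, possibly $\Pi$ itself. All matrices in its relative interior $\ri F$ have the same support, and $F$ consists of the elements of $\Pi$ that vanish off this support. Its \emph{tangent space} is $T=\operatorname{span}(F-F)$. We set
\[
\gap_F(G):=\max_{P\in F}\langle G,P\rangle-\max\{\langle G,P\rangle:P\text{ is a vertex of }\Pi,\ P\notin F\},
\]
with $\gap_\Pi\equiv+\infty$. For $F\ne\Pi$, this function is Lipschitz and positively homogeneous. It is positive at the matrix which equals $0$ on the support of $F$ and $-1$ elsewhere. Scaling this matrix, we obtain for every face a matrix $\mathbf n_F$ such that
\begin{equation}\label{eqn-normal}
\mathbf n_F\perp T\quad\text{and}\quad\gap_F(G)\ge1\text{ whenever }|G-\mathbf n_F|\le2.
\end{equation}
The next lemma is a form of the standard description of the closure of an exponential family.

\begin{lem}\label{lem-face}
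Let $P\in\ri F$, and let $\log_TP$ be the projection on $T$ of the matrix which equals $\ln P_{ij}$ on the support of $P$ and $0$ elsewhere.
\begin{enumerate}[(i)]
\item If $S(G^N)\to P$, then $G^N_T\to\log_TP$.
\item If $G^N_T\to\log_TP$ and $\gap_F(G^N)\to\infty$, then $S(G^N)\to P$.
\end{enumerate}
\end{lem}
\begin{proof}
Any $U\in T$ has zero row and column sums and vanishes off the support of $P$. Hence $\langle G^N,U\rangle=\langle\ln S(G^N),U\rangle$, which gives (i).

For (ii), let $\varphi_N=\langle G^N,\cdot\rangle-\max_F\langle G^N,\cdot\rangle$. On $F$, this function is nonpositive and converges uniformly to $\varphi=\langle\log_TP,\cdot\rangle+\text{const}$. By the first order condition and strict concavity, $P$ is the unique maximizer of $\varphi+\Ent$ on $F$. Write $S(G^N)=(1-s_N)P_N+s_NP_N'$, where $P_N\in F$ and $P'_N$ is a convex combination of the other vertices; if $F=\Pi$, the second term is absent. Optimality gives
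\[
\varphi_N(P)+\Ent(P)\le(1-s_N)\varphi_N(P_N)-s_N\gap_F(G^N)+\Ent(S(G^N)).
\]
Since $\Ent$ is bounded, $s_N\to0$. Every cluster point of $S(G^N)$ therefore lies in $F$ and maximizes $\varphi+\Ent$ there.
\end{proof}

\subsection{Sums of rank-one matrices}
Let $(\xi_k,\eta_k)_{k\ge1}$ be independent standard Gaussian vectors in $\R^n\times\R^m$. The matrices $\zeta_k=\xi_k\eta_k^\intercal$ are centered with identity covariance. For $f\in\ell^2$, we write $W(f)=\sum_kf_k\zeta_k$, and $W_T(f)$ for its projection on $T$.

\begin{lem}\label{lem-sum}
Fix $M>0$, $p\ge1$, and a nonzero subspace $T\subseteq\R^{n\times m}$.
\begin{enumerate}[(i)]
\item $\E|W(f)|^p\le C\|f\|^p$ for all $f\in\ell^2$.
\item If $\|f\|_\infty\le M$ and $\|f\|$ is large, then $W_T(f)/\|f\|$ has a density on $T$. As $\|f\|\to\infty$, this density converges uniformly to the standard Gaussian density, uniformly over such $f$.
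\item If $\dim T=2$ and $\|f\|_\infty,\|f'\|_\infty\le M$, then
\[
\P\bigl(|W_T(f)|\le1,\ |W_T(f')|\le1\bigr)\le\frac{C}{\|f\|^2\|f'\|^2-\langle f,f'\rangle^2}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from the Marcinkiewicz--Zygmund and Minkowski inequalities. Integrating first in $\eta_k$ and then in $\xi_k$, we find
\begin{equation}\label{eqn-char}
e^{-|U|^2/2}\le\E e^{\mathrm i\langle U,\zeta_k\rangle}=\det(\mathrm{Id}+UU^\intercal)^{-1/2}\le(1+|U|^2)^{-1/2}.
\end{equation}
Let $v=\|f\|^2$. By concavity of the logarithm, the characteristic function of $W_T(f)/\sqrt v$ at $U\in T$ lies between $e^{-|U|^2/2}$ and $(1+M^2|U|^2/v)^{-v/(2M^2)}$. The upper bound is integrable for $v>nmM^2$ and decreases to the lower bound as $v\to\infty$. Fourier inversion gives (ii).

For (iii), we use the inequality of \citet{esseen}: the probability that a random vector lies in a ball of radius $2$ is at most a dimensional constant times the integral, over the unit ball, of the modulus of its characteristic function. By \eqref{eqn-char}, for $U,U'\in T$ of norm at most $1$, the characteristic function of $(W_T(f),W_T(f'))$ is at most $\exp(-c\sum_k|f_kU+f'_kU'|^2)$. Integrating this Gaussian function over $T\times T$ gives the bound.
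\end{proof}

\section{Reduction to a discrete bridge}\label{sec-red}
We first consider an arbitrary probability measure $\gamma$ on $\cH\times\cH$, where $\cH$ may also be finite-dimensional. Define
\[
K^\varepsilon_{ij}:=\int e^{-\|z-z_{ij}\|^2/(2\varepsilon)}\gamma(\md z),\qquad
\gamma_{ij}^\varepsilon(\md z):=\frac{e^{-\|z-z_{ij}\|^2/(2\varepsilon)}}{K_{ij}^\varepsilon}\gamma(\md z),\qquad
P^\varepsilon:=S(\ln K^\varepsilon).
\]
Since $I^\varepsilon(\gamma^\varepsilon_{11})<\infty$, the minimizer $\pi^{*,\varepsilon}$ exists and is unique by \citet[Proposition~3.2]{jxz}, which holds on Polish spaces for lower semi-continuous costs bounded from below.

\begin{prop}\label{prop-red}
Suppose the points $z_{ij}$ are at mutual distance at least $4R>0$, and each ball of radius $R$ around them has $\gamma$-measure at least $\beta>0$. Let $\omega=(2+\ln(nm))\beta^{-1/2}e^{-3R^2/(4\varepsilon)}$. Then
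\[
0\le I^\varepsilon(\pi^{*,\varepsilon})-H(P^\varepsilon|K^\varepsilon)\le\omega
\quad\text{and}\quad
\bl(\pi^{*,\varepsilon},P^\varepsilon)\le2R+\omega+\sqrt{2\omega}.
\]
In particular, if the $z_{ij}$ are distinct points of the support of $\gamma$, then $\bl(\pi^{*,\varepsilon},P^\varepsilon)\to0$ as $\varepsilon\to0$.
\end{prop}
\begin{proof}
\emph{Step 1.} Let $I^\varepsilon(\pi)<\infty$. By the gluing lemma, $\ot(\mu,\pi_x)+\ot(\nu,\pi_y)$ is the minimum of $\sum_{i,j}P_{ij}\int\frac12\|z-z_{ij}\|^2\md\pi_{ij}$ over all decompositions $\pi=\sum_{i,j}P_{ij}\pi_{ij}$ into probability measures with $P\in\Pi$. For any such decomposition, let $h_{ij}=P_{ij}\md\pi_{ij}/\md\pi$. The conditional entropy of the label $(i,j)$ given $z$ is $\mathcal R=-\int\sum_{i,j}h_{ij}\ln h_{ij}\md\pi\ge0$. We have
\[
H(\pi|\gamma)=\sum_{i,j}P_{ij}\bigl(H(\pi_{ij}|\gamma)+\ln P_{ij}\bigr)+\mathcal R.
\]
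Together with \eqref{eqn-pyth}, this yields
\begin{multline}\label{eqn-id}
\sum_{i,j}P_{ij}\int\frac{\|z-z_{ij}\|^2}{2\varepsilon}\md\pi_{ij}+H(\pi|\gamma)\\
=H(P^\varepsilon|K^\varepsilon)+H(P|P^\varepsilon)+\sum_{i,j}P_{ij}H(\pi_{ij}|\gamma^\varepsilon_{ij})+\mathcal R.
\end{multline}
Let $\hat\pi=\sum_{i,j}P^\varepsilon_{ij}\gamma^\varepsilon_{ij}$. By the data processing inequality, the two middle terms on the right add up to at least $H(\pi|\hat\pi)$. Therefore $I^\varepsilon(\pi)\ge H(P^\varepsilon|K^\varepsilon)+H(\pi|\hat\pi)$.

\emph{Step 2.} Since $K_{ij}^\varepsilon\ge\beta e^{-R^2/(2\varepsilon)}$, we have
\[
\gamma_{ij}^\varepsilon(\|z-z_{ij}\|\ge2R)\le p_0:=\min\{1,\beta^{-1}e^{-3R^2/(2\varepsilon)}\}.
\]
For the defining decomposition of $\hat\pi$, the nearest data point thus recovers the label with error probability at most $p_0$. Fano's inequality gives $\mathcal R\le(2+\ln(nm))\sqrt{p_0}\le\omega$, so $I^\varepsilon(\hat\pi)\le H(P^\varepsilon|K^\varepsilon)+\omega$ by \eqref{eqn-id}. With Step~1, this proves the first claim and $H(\pi^{*,\varepsilon}|\hat\pi)\le\omega$. The second claim follows from Pinsker's inequality and $\bl(\hat\pi,P^\varepsilon)\le2R+2p_0\le 2R+\omega$. For the last claim, let $\varepsilon\to0$ and then $R\to0$.
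\end{proof}

\begin{rmk}
Under the assumptions of \citet[Theorem~4.2]{jxz}, we have $K_{ij}^\varepsilon\sim(2\pi\varepsilon)^d\rho(x_i,y_j)$. Proposition~\ref{prop-red} then recovers their limit and their expansion of the value.
\end{rmk}

We now specialize to the Gaussian setting.

\begin{asmp}\label{asmp-ref}
Under $\gamma$, the pairs $(\langle X,e_k\rangle,\langle Y,e_k\rangle)$, $k\ge1$, are independent centered Gaussian vectors with covariance
\[
\Sigma_k=q_k\begin{pmatrix}1&r_k\sqrt\lambda\\r_k\sqrt\lambda&\lambda\end{pmatrix},
\]
where $\lambda>0$, $0<q_k\le1$, $\sum_kq_k<\infty$, and $\sup_k|r_k|<1$.
\end{asmp}

\begin{asmp}\label{asmp-data}
The sizes $n,m\ge2$ and the weights $a_i,b_j>0$ are fixed. The law of $(x_1,\dots,x_n,y_1,\dots,y_m)$ is absolutely continuous with respect to $\gamma_x^{\otimes n}\otimes\gamma_y^{\otimes m}$.
\end{asmp}

We standardize the data by $(\xi_k)_i=\langle x_i,e_k\rangle/\sqrt{q_k}$ and $(\eta_k)_j=\operatorname{sgn}(r_k)\langle y_j,e_k\rangle/\sqrt{\lambda q_k}$, with $\operatorname{sgn}0=1$. Under the product law these are the variables of Lemma~\ref{lem-sum}. With $\tau_k=-\ln q_k$, define for $t\in\R$
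\begin{equation}\label{eqn-defw}
w_k(t):=\frac{|r_k|}{(1+e^{\tau_k-t})(1+e^{\tau_k-t}/\lambda)-r_k^2},\qquad Z(t):=W(w(t))=\sum_kw_k(t)\zeta_k.
\end{equation}
The weight $w_k(t)$ increases from $0$ to $\bar w_k:=|r_k|/(1-r_k^2)$. We always apply Lemma~\ref{lem-sum} with $M=1+\sup_k\bar w_k$. The series in \eqref{eqn-defw} converges locally uniformly in $t$, because $w_k(t)\le Ce^tq_k$ and $\sum_kq_k|\zeta_k|<\infty$.

\begin{prop}\label{prop-gauss}
Let Assumptions~\ref{asmp-ref} and~\ref{asmp-data} hold. Then $P^\varepsilon=S(Z(-\ln\varepsilon))$. Almost surely, $\bl(\pi^{*,\varepsilon},P^\varepsilon)\to0$, and $\mathcal C$ is the set of cluster points of $S(Z(t))$ as $t\to\infty$.
\end{prop}
\begin{proof}
Let $z^k_{ij}=(\langle x_i,e_k\rangle,\langle y_j,e_k\rangle)$. Gaussian integration in each mode gives
\[
\ln K^\varepsilon_{ij}=-\frac12\sum_k\Bigl(\ln\det(\mathrm{Id}+\Sigma_k/\varepsilon)+\langle z^k_{ij},(\Sigma_k+\varepsilon\,\mathrm{Id})^{-1}z^k_{ij}\rangle\Bigr).
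\]
The off-diagonal entries of the inverses contribute $Z(-\ln\varepsilon)_{ij}$, and the rest has the form $\alpha_i+\beta_j$. The measure $\gamma$ has full support and the $z_{ij}$ are almost surely distinct, so Proposition~\ref{prop-red} applies.
\end{proof}

\section{Estimates for the random kernel}\label{sec-est}
In this section and the next, the data have the product law. This loses no generality for almost sure statements. Since individual data points rarely appear, we reuse $i,j$ as indices of a time grid.

\subsection{The curve of weights}
We set $w(-\infty)=0$ and
\[
V(t):=\|w(t)\|^2,\qquad g(t):=\|\dot w(t)\|,\qquad\Delta(s,t):=\|w(t)-w(s)\|.
\]
The denominator in \eqref{eqn-defw} is comparable to $(1+e^{\tau_k-t})^2$. A direct computation gives
\begin{equation}\label{eqn-w}
\begin{gathered}
w_k(t)\asymp|r_k|\min\{1,e^{2(t-\tau_k)}\},\\
\dot w_k(t)\asymp\bigl|w_k(t)-\bar w_k\1_{\{\tau_k\le t\}}\bigr|\asymp|r_k|\min\{e^{\tau_k-t},e^{2(t-\tau_k)}\}.
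\end{gathered}
\end{equation}
Hence $w$ is a $C^1$ curve in $\ell^2$, $g\le C\sqrt V$, and $V(t)\le C\sum_k\min\{1,q_ke^t\}\le Ce^t$. Moreover,
\begin{equation}\label{eqn-local}
\dot w_k(t)\asymp\dot w_k(s)\quad\text{and}\quad\Delta(s,t)\asymp g(s)|t-s|\qquad\text{for }|t-s|\le1.
\end{equation}
Since all increments of $w$ have nonnegative coordinates,
\begin{equation}\label{eqn-super}
\Delta(s,u)^2\ge\Delta(s,t)^2+\Delta(t,u)^2\qquad\text{for }-\infty\le s\le t\le u.
\end{equation}
This implies a maximal inequality: for fixed $p\ge1$, any set $\cK$ of modes, and $s<t$,
\begin{equation}\label{eqn-max}
\E\sup_{s\le u\le t}\bigl|W\bigl((w(u)-w(s))\1_\cK\bigr)\bigr|^p\le C\Delta(s,t)^p.
\end{equation}
Indeed, we may assume $p\ge4$ and $\Delta(s,t)>0$. Parametrize $[s,t]$ by $x=\Delta(s,u)^2/\Delta(s,t)^2\in[0,1]$. By \eqref{eqn-super} and Lemma~\ref{lem-sum}(i), the $p$-th moment of an increment is at most $C\Delta(s,t)^p|x-x'|^{p/2}$, and Kolmogorov's criterion applies.

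For the rest of this section we assume $\sum_kr_k^2=\infty$, so that $V$ increases strictly from $0$ to $\infty$. The energy of a finite measure $\theta$ on $\R$ and the capacity of the reference are
\begin{equation}\label{eqn-cap}
\mathcal E(\theta):=\iint\frac{V(s\vee t)}{1+\Delta(s,t)^2}\,\theta(\md s)\theta(\md t),\qquad
\capa(\gamma):=\lim_{L\to\infty}\ \sup_{\theta\in\mathscr P([L,\infty))}\frac1{\mathcal E(\theta)},
\end{equation}
where $\mathscr P$ denotes the set of probability measures.

Define a grid by $t_0=-\infty$, $t_{i+1}>t_i$, and $\Delta(t_i,t_{i+1})=1$. We write $v_i=V(t_i)$, $g_i=g(t_i)$, and $\Delta_{ij}=\Delta(t_i,t_j)$. By \eqref{eqn-super}, $\Delta_{ij}^2\ge|i-j|$. In particular $v_i=\Delta_{0i}^2\ge i$ and $t_i\to\infty$. If $\theta$ is carried by $[t_1,\infty)$ and $\theta_i=\theta([t_i,t_{i+1}))$, the triangle inequality gives
\begin{equation}\label{eqn-grid}
\mathcal E(\theta)\asymp\sum_{i\le j}\theta_i\theta_j\frac{v_j}{1+\Delta_{ij}^2}.
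\end{equation}
Keeping the diagonal terms and using Cauchy--Schwarz, we get for any set $J$ of indices
\begin{equation}\label{eqn-cs}
\Bigl(\sum_{i\in J}\theta_i\Bigr)^2\le C\,\mathcal E(\theta)\sum_{i\in J}\frac1{v_i}.
\end{equation}

We need three geometric lemmas. The first one will control the failure of the Markov property.

\begin{lem}\label{lem-count}
Let $\psi_i(x)=x^{-3}\min\{x,1+g_i\}$. Then $\sum_{1\le i<j}(v_j/v_i)\,\psi_i(\Delta_{ij})\le C$ for all $j$.
\end{lem}
\begin{proof}
\emph{Step 1.} The vectors $h^i=w(t_{i+1})-w(t_i)$ are nonnegative and have norm $1$. Let $i\ge1$ and $N=\lfloor\Delta(t_i,t_i+1)\rfloor$. Since $\Delta_{i,i+N}\le N$, we have $t_{i+N}\le t_i+1$. By \eqref{eqn-local}, each $h^{i'}$ with $i\le i'<i+N$ is coordinatewise comparable to $\dot w(t_i)/g_i$. Hence $\langle h^i,h^{i'}\rangle\ge c$ for $i\le i'<i+\max\{N,1\}$. Also $\max\{N,1\}\ge c(1+g_i)$.

\emph{Step 2.} Let $j\ge0$ and let $R\ge1$ be an integer. The set $\{i\ge1:\Delta_{ij}\le R\}$ is an interval $[i_0,i_1]$, and $\Delta_{i_0,i_1+R}\le3R$. Expanding the square and dropping nonnegative terms,
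\[
9R^2\ge\Bigl\|\sum_{i=i_0}^{i_1+R-1}h^i\Bigr\|^2\ge\sum_{i=i_0}^{i_1}\sum_{i'=i}^{i+R-1}\langle h^i,h^{i'}\rangle\ge c\sum_{i=i_0}^{i_1}\min\{R,1+g_i\}.
\]
So the sum of $\psi_i(\Delta_{ij})$ over the indices with $R/2<\Delta_{ij}\le R$ is at most $C/R$. Taking $R=1,2,4,\dots$, we obtain $\sum_{i\ge1,\,i\ne j}\psi_i(\Delta_{ij})\le C$ for every $j\ge0$.

\emph{Step 3.} We have $v_j\le4\max\{v_i,\Delta_{ij}^2\}$. Distinguishing which of the two is larger gives
\[
(v_j/v_i)\,\psi_i(\Delta_{ij})\le4\psi_i(\Delta_{ij})+4\psi_i(\Delta_{i0}).
\]
We conclude by applying Step~2 at $j$ and at $0$.
\end{proof}

The next two lemmas show that the curve does not simply move along a ray.

\begin{lem}\label{lem-angle}
There is a set $\mathcal B$ of positive integers with $\sum_{i\in\mathcal B}1/v_i<\infty$ such that
\[
v_iv_j-\langle w(t_i),w(t_j)\rangle^2\ge\tfrac1{10}v_i\Delta_{ij}^2\qquad\text{for all }j>i\ge1\text{ with }i\notin\mathcal B.
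\]
\end{lem}
\begin{proof}
Let $\mathcal B$ consist of a sufficiently long initial segment and of the indices with $V(t_i-2\ln v_i)<v_i/2$. If an index of the second kind has $v_i\in[2^p,2^{p+1})$, then $0\le t_i-V^{-1}(2^p)\le2(p+1)$. The speed of $w$ is at most $C2^{p/2}$ as long as $V\le2^{p+1}$. There are thus at most $C(p+1)2^{p/2}$ such indices, and $\sum_{i\in\mathcal B}1/v_i<\infty$.

Let $i\notin\mathcal B$ and $\cK=\{k:\tau_k\le t_i-\ln v_i\}$. For $k\notin\cK$, \eqref{eqn-w} gives $w_k(t_i-2\ln v_i)\le Cv_i^{-2}w_k(t_i)$. Therefore
\[
\sum_{k\in\cK}w_k(t_i)^2\ge V(t_i-2\ln v_i)-Cv_i^{-3}\ge v_i/3.
\]
Let $h=w(t_j)-w(t_i)$. For $k\in\cK$ we have $0\le h_k\le\bar w_k-w_k(t_i)\le Cw_k(t_i)/v_i$. Since $\Delta_{ij}\ge1$ and $i$ is large,
\[
0\le\langle w(t_i),h\rangle\le C+\sqrt{2v_i/3}\,\Delta_{ij}\le0.9\sqrt{v_i}\,\Delta_{ij}.
\]
The Gram determinant in the statement equals $v_i\Delta_{ij}^2-\langle w(t_i),h\rangle^2$, so the claim follows.
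\end{proof}

\begin{lem}\label{lem-turn}
Let $\hat w=w\circ V^{-1}$. Then $\limsup_{v\to\infty}v^{-1/2}\|\hat w(4v)-2\hat w(v)\|>0$.
\end{lem}
\begin{proof}
Otherwise $\|\hat w(4^pv)-2^p\hat w(v)\|=o(\sqrt v)$ for every fixed integer $p\ge1$. Let $s>0$ and $t=V^{-1}(v)$; the constants below do not depend on $s$. If $\tau_k\le t+s$, then $\hat w_k(4^pv)\le\bar w_k\le Ce^{2s}w_k(t)$. Choosing $2^p\ge1+Ce^{2s}$, we deduce that these modes contribute $o(V(t))$ to $V(t)$. For all other modes, $w_k(t+s)\ge ce^{2s}w_k(t)$ by \eqref{eqn-w}. For a large fixed $s$, it follows that $V(t+s)\ge e^{2s}V(t)$ for all large $t$. This contradicts $V(t)\le Ce^t$.
\end{proof}

\subsection{Hitting probabilities and a zero--one law}
\begin{lem}\label{lem-window}
Fix $R\ge1$ and a subspace $T$ of dimension $p\ge1$. Let
\[
A_i:=\Bigl\{\min_{t_i\le t\le t_{i+1}}|Z_T(t)|\le R\Bigr\}.
\]
For all large $i$ and all $f\in\ell^2$,
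\[
\P(A_i)\le Cv_i^{-p/2}\quad\text{and}\quad\E\bigl[\1_{A_i}|Z_T(t_i)+W_T(f)|\bigr]\le C(1+\|f\|)v_i^{-p/2}.
\]
\end{lem}
\begin{proof}
The weights are bounded, so for large $i$ we can split the modes into two sets $\cK_1,\cK_2$, each contributing at least $v_i/3$ to $V(t_i)$. For $l=1,2$, let
\[
X_l=R+\sup_{t_i\le t\le t_{i+1}}\bigl|W\bigl((w(t)-w(t_i))\1_{\cK_l}\bigr)\bigr|+\frac{|W(f\1_{\cK_l})|}{1+\|f\|},
\]
and let $X=\max\{X_1,X_2\}\ge1$. By \eqref{eqn-max} and Lemma~\ref{lem-sum}(i), $\E X_l^{p+1}\le C$. On $A_i$ we have $|Z_T(t_i)|\le2X$ and $|Z_T(t_i)+W_T(f)|\le2(1+\|f\|)X$. Given the modes in $\cK_l$, the variable $X_l$ is known, while $Z_T(t_i)$ has a density bounded by $Cv_i^{-p/2}$ by Lemma~\ref{lem-sum}(ii). Hence
\[
\E\bigl[X\1_{\{|Z_T(t_i)|\le2X\}}\bigr]\le\sum_{l=1}^2\E\bigl[X_l\1_{\{|Z_T(t_i)|\le2X_l\}}\bigr]\le Cv_i^{-p/2}\sum_{l=1}^2\E X_l^{p+1},
\]
which proves both estimates.
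\end{proof}

The following zero--one law uses the classical argument for tail events of sums of independent variables; compare \citet{orey}.

\begin{lem}\label{lem-01}
Let $F$ be a face of positive dimension with tangent space $T$. Suppose that, with positive probability, there are times $s_N\to\infty$ along which $Z_T$ is bounded and $\gap_F(Z)\to\infty$. Then $F\subseteq\mathcal C$ almost surely.
\end{lem}
\begin{proof}
Let $\mathcal L_0\subseteq T$ be the closed set of limits of $Z_T(s_N)$ over all sequences $s_N\to\infty$ with $\gap_F(Z(s_N))\to\infty$. Define $\mathcal L_K$ in the same way after deleting the first $K$ modes from $Z$. The deleted part converges as $t\to\infty$. Hence $\mathcal L_0=Y_K+\mathcal L_K$, where $Y_K=W_T(\bar w\1_{[1,K]})$ is independent of $\mathcal L_K$.

Fix a closed ball $B\subset T$ and let $\varphi_K(y)=\P((y+\mathcal L_K)\cap B\ne\emptyset)$. These events are measurable because $Z$ is continuous. For $K'>K$ we have $\varphi_K(y)=\E\varphi_{K'}(y+Y_{K'}-Y_K)$. By Lemma~\ref{lem-sum}(ii) and Scheff\'e's lemma, the total variation distance between the laws of $y+Y_{K'}-Y_K$ and $Y_{K'}-Y_K$ tends to $0$ as $K'\to\infty$. So each $\varphi_K$ is constant.

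It follows that $\{\mathcal L_0\cap B\ne\emptyset\}$ is independent of $(\zeta_1,\dots,\zeta_K)$ for every $K$, and thus has probability $0$ or $1$. This probability does not depend on the center of $B$. Countably many translates of $B$ cover $T$, and $\P(\mathcal L_0\ne\emptyset)>0$, so it equals $1$. Therefore $\mathcal L_0=T$ almost surely. Lemma~\ref{lem-face}(ii) and Proposition~\ref{prop-gauss} give $\ri F\subseteq\mathcal C$, and $\mathcal C$ is closed.
\end{proof}

\section{Cluster set in the blow-up penalty limit}\label{sec-main}
\begin{thm}\label{thm-main}
Let Assumptions~\ref{asmp-ref} and~\ref{asmp-data} hold.
\begin{enumerate}[(i)]
\item If $\sum_kr_k^2<\infty$, then $\gamma$ has a positive density $\rho$ with respect to $\gamma_x\otimes\gamma_y$. Almost surely, as $\varepsilon\to0$, $\pi^{*,\varepsilon}$ converges weakly to $\argmin_{P\in\Pi}H(P|\sigma)$, where $\sigma=\sum_{i,j}\rho(x_i,y_j)\delta_{(x_i,y_j)}$.
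\item If $\sum_kr_k^2=\infty$ and $\capa(\gamma)>0$, then $\mathcal C=\Pi^{(2)}$ almost surely.
\item If $\sum_kr_k^2=\infty$ and $\capa(\gamma)=0$, then $\mathcal C=\Pi^{(1)}$ almost surely.
\end{enumerate}
\end{thm}

\begin{rmk}
A point of $\Pi^{(p)}$ has at most $n+m-1+p$ nonzero entries. If $n=m$ and the weights are uniform, then $\Pi^{(1)}$ consists of the $n!$ matchings and of the segments joining two matchings that differ by one cycle. The two skeletons coincide only when $n=m=2$.
\end{rmk}

\begin{rmk}
Assumption~\ref{asmp-data} says that the data are as rough as samples of the reference. If the data points are instead distinct elements of the Cameron--Martin space, then $\sum_k|\zeta_k|<\infty$, so $Z(t)$ and the bridge converge. Such data form a null set.
\end{rmk}

\begin{proof}
\emph{Step 1.} We prove (i). Here $\bar w\in\ell^2$, and \eqref{eqn-max} gives
\[
\E\sup_{t\ge s}|Z(t)-Z(s)|^2\le C\|\bar w-w(s)\|^2\to0\quad\text{as }s\to\infty.
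\]
The oscillation of $Z$ on $[s,\infty)$ is monotone in $s$, so $Z(t)$ converges almost surely. The limit is its $L^2$ limit $W(\bar w)$, and $\pi^{*,\varepsilon}\to S(W(\bar w))$ by Proposition~\ref{prop-gauss}. By the theorem of \citet{kakutani}, $\gamma$ is equivalent to $\gamma_x\otimes\gamma_y$, and $\rho$ is the almost sure limit of the corresponding densities $\rho_K$ of the first $K$ modes. The matrix of values of $\ln\rho_K$ at the data equals $\sum_{k\le K}\bar w_k\zeta_k$ up to row and column terms. Continuity of $S$ identifies the limit.

From now on $\sum_kr_k^2=\infty$, and $F$ is a fixed face with tangent space $T$.

\emph{Step 2.} We exclude the faces of dimension $p\ge3$. By Lemma~\ref{lem-face}(i), if $\mathcal C$ meets $\ri F$, then for some integer $R$ the events $A_i$ of Lemma~\ref{lem-window} occur infinitely often. But $\P(A_i)\le Cv_i^{-3/2}\le Ci^{-3/2}$. By the Borel--Cantelli lemma, $\mathcal C\subseteq\Pi^{(2)}$ almost surely.

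\emph{Step 3.} We show that every edge $F$ lies in $\mathcal C$. By Lemma~\ref{lem-turn}, there are $u_N\to\infty$ with $\|\hat w(4u_N)-2\hat w(u_N)\|^2\ge cu_N$. Consider
\[
X^N(s)=u_N^{-1/2}\,W(\hat w(su_N)),\qquad s\in[1,4].
\]
By \eqref{eqn-super} and Lemma~\ref{lem-sum}(i), $\E|X^N(s)-X^N(s')|^4\le C|s-s'|^2$, so these processes are tight in $C([1,4];\R^{n\times m})$. Their coefficients tend to $0$ uniformly. By the Lindeberg theorem, a subsequence converges in law to a continuous centered Gaussian process $X$ with independent and identically distributed entries. Let $\varkappa$ be the covariance function of one entry. Then $\varkappa(s,s)=s$, and $\varkappa(1,s)\ge1$ because the weights increase. The choice of $u_N$ gives $\varkappa(1,4)<2$.

Let $\mathcal O$ be the open set of paths $G$ such that
\[
\langle G_T(1),G_T(4)\rangle<0\quad\text{and}\quad\min_{1\le s\le4}\gap_F(G_{T^\perp}(s))>1.
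\]
For $X$, these two events are independent. The first has positive probability, since $(X_T(1),X_T(4))$ is a nondegenerate Gaussian pair. For the second, write $X_{T^\perp}(s)=\varkappa(1,s)X_{T^\perp}(1)+\tilde X(s)$, where $\tilde X$ is continuous and independent of $X_{T^\perp}(1)$. By \eqref{eqn-normal}, $\gap_F(X_{T^\perp}(1))$ exceeds any given level with positive probability. So the second event also has positive probability.

The portmanteau theorem and Fatou's lemma now show that $X^N\in\mathcal O$ infinitely often with positive probability. Since $\dim T=1$, whenever $X^N\in\mathcal O$ there is a time $t\ge V^{-1}(u_N)$ with $Z_T(t)=0$ and $\gap_F(Z(t))>\sqrt{u_N}$. By Lemma~\ref{lem-01}, $F\subseteq\mathcal C$ almost surely. Every vertex lies on an edge, so $\Pi^{(1)}\subseteq\mathcal C$.

\emph{Step 4.} Let $\dim F=2$ and $\capa(\gamma)>0$. We show that $F\subseteq\mathcal C$. Set
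\[
O_i=\{|Z_T(t_i)|\le1,\ \gap_F(Z(t_i))\ge\sqrt{v_i}\}.
\]
By \eqref{eqn-normal}, $O_i$ occurs if $G=Z(t_i)/\sqrt{v_i}$ satisfies $|G_T|\le v_i^{-1/2}$ and $|G_{T^\perp}-\mathbf n_F|\le1$. Lemma~\ref{lem-sum}(ii), applied on $\R^{n\times m}$ and on $T$, gives $\P(O_i)\asymp1/v_i$ for large $i$. Lemmas~\ref{lem-sum}(iii) and~\ref{lem-angle} then give
\begin{equation}\label{eqn-two}
\P(O_i\cap O_j)\le\frac C{v_i(1+\Delta_{ij}^2)}\qquad\text{for }j\ge i,\ i\notin\mathcal B.
\end{equation}
For each large integer $L$, choose $\theta\in\mathscr P([t_L,\infty))$ with $\mathcal E(\theta)\le C$, where $C$ does not depend on $L$. By \eqref{eqn-cs}, $\sum_{i\in\mathcal B,\,i\ge L}\theta_i\le\frac14$ when $L$ is large. Take a finite set $J\subset[L,\infty)\setminus\mathcal B$ with $\sum_{i\in J}\theta_i\ge\frac12$, and let $Y=\sum_{i\in J}\theta_iv_i\1_{O_i}$. Then $\E Y\ge c$, and $\E Y^2\le C$ by \eqref{eqn-two} and \eqref{eqn-grid}. Consequently,
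\[
\P\Bigl(\bigcup_{i\ge L}O_i\Bigr)\ge\frac{(\E Y)^2}{\E Y^2}\ge c
\]
uniformly in $L$. So $O_i$ occurs infinitely often with positive probability, and Lemma~\ref{lem-01} applies.

\emph{Step 5.} Let $\dim F=2$, and suppose that $\mathcal C\cap\ri F$ is not almost surely empty. It remains to show that $\capa(\gamma)>0$. As in Step~2, we can fix $R$ such that $\alpha:=\P(A_i\text{ infinitely often})>0$.

The events $A_i$ depend on all modes, so we construct a first-entry distribution from their conditional probabilities. Let $\mathcal F_i$ be generated by the $\zeta_k$ with $\tau_k\le t_i$. For a large integer $L$ and $i\ge L$, put
\[
\phi_i=\P(A_i\,|\,\mathcal F_i),\qquad\chi_i=\1_{\{\sum_{L\le l<i}\phi_l\le1\}},\qquad\theta_i=\E[\chi_i\phi_i]=\E[\chi_i\1_{A_i}].
\]
Then $\sum_i\chi_i\phi_i\le2$, and $\theta_i\le C/v_i$ by Lemma~\ref{lem-window}. If some $\chi_i$ vanishes, then $\sum_i\chi_i\phi_i>1$. By Markov's inequality,
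\begin{equation}\label{eqn-mass}
\alpha\le\sum_{i\ge L}\E[\chi_i\1_{A_i}]+\P\Bigl(\sum_{i\ge L}\chi_i\phi_i>1\Bigr)\le2\sum_{i\ge L}\theta_i.
\end{equation}

Let $E_j=\{|Z_T(t_j)|\le1\}$. We claim that for $L\le i<j$
\begin{equation}\label{eqn-markov}
\frac{\theta_i}{\Delta_{ij}^2}\le C\,\E[\chi_i\phi_i\1_{E_j}]+\frac C{v_i}\psi_i(\Delta_{ij}).
\end{equation}
Let $C_1$ be a large constant. If $\Delta_{ij}<C_1(1+g_i)$, the claim follows from $\theta_i\le C/v_i$. Otherwise, define
\[
f_k=w_k(t_j)\1_{\{\tau_k\le t_i\}}-w_k(t_i),\qquad f'_k=w_k(t_j)\1_{\{\tau_k>t_i\}},\qquad U=Z_T(t_i)+W_T(f).
\]
Then $Z_T(t_j)=U+W_T(f')$, where $U$ is $\mathcal F_i$-measurable and $W_T(f')$ is independent of $\mathcal F_i$. By \eqref{eqn-w}, $|f_k|\le C\dot w_k(t_i)$, so $\|f\|\le Cg_i$. Since $f+f'=w(t_j)-w(t_i)$, a large choice of $C_1$ ensures that $\frac12\Delta_{ij}\le\|f'\|\le2\Delta_{ij}$ and that $\|f'\|$ is large. Lemma~\ref{lem-sum}(ii) gives
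\[
\P(E_j\,|\,\mathcal F_i)\ge c\Delta_{ij}^{-2}\quad\text{on }\{|U|\le\Delta_{ij}\}.
\]
On the complementary event we use Lemma~\ref{lem-window}:
\[
\E[\chi_i\phi_i\1_{\{|U|>\Delta_{ij}\}}]\le\P(A_i,\ |U|>\Delta_{ij})\le\frac{C(1+g_i)}{v_i\Delta_{ij}}.
\]
As $\chi_i\phi_i$ is $\mathcal F_i$-measurable, the last two displays prove \eqref{eqn-markov}.

Multiply \eqref{eqn-markov} by $v_j$ and sum over $i$. Using $\sum_i\chi_i\phi_i\le2$, $\P(E_j)\le C/v_j$, and Lemma~\ref{lem-count}, and adding the diagonal term $\theta_jv_j\le C$, we obtain
\[
\sum_{L\le i\le j}\theta_i\frac{v_j}{1+\Delta_{ij}^2}\le C\qquad\text{for all }j\ge L.
\]
By \eqref{eqn-grid}, the measure $\sum_i\theta_i\delta_{t_i}$ has energy at most $C\sum_i\theta_i$. After normalization to mass one, its energy is at most $C/\alpha$ by \eqref{eqn-mass}. This bound does not depend on $L$, so $\capa(\gamma)>0$. Since $\Pi$ has finitely many faces, Steps~2--5 prove (ii) and (iii).
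\end{proof}

\section{Limit law and a finite-dimensional lower bound}\label{sec-law}
Let $\Gamma$ be an $n\times m$ matrix of independent standard Gaussian variables. The linear function $\langle\Gamma,\cdot\rangle$ almost surely has a unique maximizer $\mathsf v(\Gamma)$ on $\Pi$, and every vertex occurs with positive probability. For $n=m$ and uniform weights, $\mathsf v(\Gamma)$ is a uniform matching by symmetry.

\begin{prop}\label{prop-law}
Let Assumptions~\ref{asmp-ref} and~\ref{asmp-data} hold, and let $\sum_kr_k^2=\infty$. As $\varepsilon\to0$, $P^\varepsilon$ converges in law to $\mathsf v(\Gamma)$, also conditionally on any event of positive probability. In particular, $\pi^{*,\varepsilon}$ does not converge in probability along any deterministic sequence $\varepsilon\to0$.
\end{prop}
\begin{proof}
Under the product law, $Z(t)/\sqrt{V(t)}$ converges in law to $\Gamma$, and any fixed finite set of modes makes a vanishing contribution. The density of the data law can be approximated in $L^1$ by functions of finitely many modes. The convergence therefore holds under every law satisfying Assumption~\ref{asmp-data}, and conditioning preserves this assumption. Since $\Ent$ is bounded, $S(s_NG^N)\to\mathsf v(G)$ whenever $s_N\to\infty$, $G^N\to G$, and $G$ has a unique maximizer. This proves the first claim. A limit in probability would equal some fixed vertex with positive probability, and conditioning on that event contradicts the first claim.
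\end{proof}

Let $\pi_d^{*,\varepsilon}$ be the relaxed bridge after projecting the reference and the data on $\operatorname{span}(e_1,\dots,e_d)$. The projected reference has a positive, bounded, and continuous density. So \citet[Theorem~4.2]{jxz} applies and provides a limit $\pi_d^{*,0}$ as $\varepsilon\to0$.

\begin{thm}\label{thm-finite}
Let Assumptions~\ref{asmp-ref} and~\ref{asmp-data} hold with $r_k=r\ne0$ and $q_k\asymp k^{-s}$ for some $s>1$. Let $\varepsilon_d\to0$ be deterministic. Then
\[
\bl(\pi_d^{*,\varepsilon_d},\pi_d^{*,0})\to0\text{ in probability}\quad\Longleftrightarrow\quad d^s\varepsilon_d\to0.
\]
\end{thm}
\begin{proof}
\emph{Step 1.} Let $f^d=w(-\ln\varepsilon_d)\1_{[1,d]}$ and $\bar f^d=\bar w\1_{[1,d]}$. Both norms tend to infinity. The matrix of $\pi_d^{*,0}$ is $S(W(\bar f^d))$. Projection does not decrease the reference measure of a ball around a data point, and the distances between projected data converge. Thus Proposition~\ref{prop-red} holds with the same $R$ and $\beta$ for all large $d$. Almost surely, $\pi_d^{*,\varepsilon_d}$ is then at $\bl$-distance $o(1)$ from the coupling of the projected data with matrix $S(W(f^d))$.

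Along a subsequence, the cosine of the angle between $f^d$ and $\bar f^d$ tends to some $\varkappa\in[0,1]$. By the Lindeberg theorem and the argument of Proposition~\ref{prop-law}, the two matrices converge jointly in law to $(\mathsf v(\Gamma),\mathsf v(\Gamma'))$. Here $\Gamma'=\varkappa\Gamma+\sqrt{1-\varkappa^2}\,\Gamma''$ for an independent copy $\Gamma''$ of $\Gamma$. These vertices agree almost surely if $\varkappa=1$. If $\varkappa<1$, then $(\Gamma,\Gamma')$ has full support and they differ with positive probability.

\emph{Step 2.} We show that the cosine tends to $1$ exactly when $d^s\varepsilon_d\to0$. For $k\le d$, we have $f^d_k=|r|/Q(\varepsilon_d/q_k)$ and $\bar f^d_k=|r|/Q(0)$, where $Q(u)=(1+u)(1+u/\lambda)-r^2$. If $d^s\varepsilon_d\to0$, their ratio tends to $1$ uniformly in $k$.

Suppose instead that $d^s\varepsilon_d\ge c$ along a subsequence, and let $u_d=\min_{d/2\le k\le d}\varepsilon_d/q_k\asymp d^s\varepsilon_d$. For a small fixed $\alpha>0$, we have $\varepsilon_d/q_k\le u_d/2$ when $k\le\alpha d$. Also $Q(u_d)/Q(u_d/2)\ge1+c$. So the entries of $f^d$ on $[1,\alpha d]$ exceed those on $[d/2,d]$ by a fixed factor. If the cosine tended to $1$, all but $o(d)$ of the first $d$ entries of $\sqrt d\,f^d/\|f^d\|$ would be $1+o(1)$, which is impossible.
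\end{proof}

\begin{rmk}
If $d^s\varepsilon_d\to\infty$, then $\sum_kf^d_k\asymp\|f^d\|^2\asymp\varepsilon_d^{-1/s}=o(d)$, and hence $\varkappa=0$. In this regime the relaxed bridge and its limit approach two independent vertices.
\end{rmk}

\section{Series test and examples}\label{sec-exam}
Recall that $D_\ell=\sum_{k:\,\ell\le\tau_k<\ell+1}r_k^2$ for integers $\ell\ge0$.

\begin{prop}\label{prop-test}
Let Assumption~\ref{asmp-ref} hold with $\sum_kr_k^2=\infty$. Suppose that $1+D_\ell\asymp\Lambda(\ell)$ for a nondecreasing sequence $\Lambda$. Then $\capa(\gamma)>0$ if and only if $\sum_{\ell\ge1}\ell^{-1}(1+D_\ell)^{-1/2}=\infty$.
\end{prop}
\begin{proof}
\emph{Step 1.} Suppose $\Lambda$ is bounded, so the series diverges. By \eqref{eqn-w},
\[
v_{i+1}-v_i\le1+2\sum_kw_k(t_i)(\bar w_k-w_k(t_i))\le1+C\sum_\ell D_\ell e^{-|t_i-\ell|}\le C,
\]
and hence $v_i\le Ci$. The measure $\sum_{i=L}^{L^2}i^{-1}\delta_{t_i}$ has mass at least $\ln L$. Since $\Delta_{ij}^2\ge j-i$, its energy is at most
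\[
C\sum_{L\le i\le j\le L^2}\frac1{i(1+j-i)}\le C(\ln L)^2.
\]
Therefore $\capa(\gamma)>0$.

\emph{Step 2.} Suppose $\Lambda$ is unbounded, and set $\Lambda(t)=\Lambda(\lfloor t\rfloor)$. Put $\kappa_p=\Lambda(2^p)^{-1/2}$ and $B_N=\sum_{p=0}^N\kappa_p$. By condensation, the series diverges if and only if $B_N\to\infty$. By \eqref{eqn-w}, there is $\ell_0\ge1$ such that $g(t)^2\ge cD_{\lfloor t\rfloor}\ge c\Lambda(t)$ for $t\ge\ell_0$.

Let $s\ge\ell_0$ and $\Phi(t)=\int_s^tg^2$. Cutting $[s,t]$ into intervals of length between $\frac12$ and $1$, we get $\Delta(s,t)^2\ge c\Phi(t)$ for $t\ge s+1$ from \eqref{eqn-local} and \eqref{eqn-super}. For $p\ge0$, Cauchy--Schwarz gives
\[
\int_{s+2^p}^{s+2^{p+1}}\frac g\Phi\le\Bigl(2^p\int_{s+2^p}^\infty\frac{\Phi'}{\Phi^2}\Bigr)^{1/2}\le\Bigl(\frac{2^p}{\Phi(s+2^p)}\Bigr)^{1/2}\le C\kappa_{p-1}.
\]
By \eqref{eqn-local}, the integral of $g(t)/(1+\Delta(s,t)^2)$ over $[s,s+1]$ is bounded. Thus
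\begin{equation}\label{eqn-pot}
\int_s^{s+2^N}\frac{g(t)}{1+\Delta(s,t)^2}\md t\le C(1+B_N)\qquad\text{for }s\ge\ell_0.
\end{equation}
If $B_N$ is bounded, then \eqref{eqn-pot} and $\Delta(\ell_0,t)^2\le V(t)$ give $\int_{t_1}^\infty g/V<\infty$. Since $\int_{t_i}^{t_{i+1}}g\ge1$, we get $\sum_i1/v_i<\infty$. So $\capa(\gamma)=0$ by \eqref{eqn-cs}.

\emph{Step 3.} Suppose $\Lambda$ is unbounded and $B_N\to\infty$. For $t\ge1$, \eqref{eqn-w} gives
\[
V(t)\le C\sum_{\tau_k\le2t}r_k^2+Ce^{4t}\sum_{\tau_k>2t}q_k^4\le Ct\Lambda(2t),
\]
because the last sum is at most $e^{-6t}\sum_kq_k$. For $2^p\ge\ell_0$, it follows that
\[
\int_{2^p}^{2^{p+1}}\frac gV\ge c\,\frac{\kappa_{p+2}^2}{\kappa_p}\ge c(2\kappa_{p+2}-\kappa_p).
\]
Let $L\ge\ell_0$, and let $\theta$ have density $g/V$ on $[L,2^N]$. Summing the last bound shows that its mass $\Theta$ is at least $cB_N-C_L$, where only $C_L$ depends on $L$. By \eqref{eqn-pot}, $\mathcal E(\theta)\le C\Theta(1+B_N)$. For $N$ large, $\mathcal E(\theta/\Theta)$ is thus bounded independently of $L$, and $\capa(\gamma)>0$.
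\end{proof}

In the following examples the data satisfy Assumption~\ref{asmp-data} and $0<|r|<1$.

\begin{exam}[Brownian paths]
Let $\cH=L^2[0,1]$, and let $X,X'$ be independent Brownian motions. In the Karhunen--Lo\`eve basis, $q_k=\pi^{-2}(k-\frac12)^{-2}$. The Ornstein--Uhlenbeck reference $Y=rX+\sqrt{1-r^2}X'$ has $\lambda=1$ and $r_k=r$. The heat reference $Y=X+\sqrt hX'$ with $h>0$ has $\lambda=1+h$ and $r_k=\lambda^{-1/2}$. In both cases $1+D_\ell\asymp e^{\ell/2}$, so $\mathcal C=\Pi^{(1)}$ almost surely. Theorem~\ref{thm-finite} applies with $s=2$.
\end{exam}

\begin{exam}[Decaying correlations]
Keep the Wiener marginals, and take $r_k=rk^{-\vartheta}$ with $\vartheta\ge0$. For large $\ell$ we have $D_\ell\asymp e^{(1/2-\vartheta)\ell}$. Almost surely, the bridge converges if $\vartheta>\frac12$, its cluster set is $\Pi^{(2)}$ if $\vartheta=\frac12$, and its cluster set is $\Pi^{(1)}$ if $\vartheta<\frac12$.
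\end{exam}

\begin{exam}[Rapidly decaying variances]
Take $r_k=r$ and $q_k=\exp(-k/\ln^\beta(k+1))$ with $\beta\ge0$. For large $\ell$ we have $D_\ell\asymp\ln^\beta\ell$. Almost surely, $\mathcal C=\Pi^{(2)}$ if $\beta\le2$, and $\mathcal C=\Pi^{(1)}$ if $\beta>2$. All these references have the same law in standardized coordinates. The choice between the two skeletons therefore depends on the norm used in the transport penalty, although the failure of convergence does not.
\end{exam}

\end{document}
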